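# A Short Proof of the Reduction from Apprenticeship Learning to Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the guarantees of Syed and Schapire for imitating an expert with a classifier. They showed that a classifier with error rate $\epsilon$ loses $O(\sqrt{\epsilon})$ in value against any expert, and $O(\epsilon)$ against a nearly optimal one. Both results follow from a linear bound, known from later work, that holds for every expert. We obtain this bound by integrating a single inequality between two products of action probabilities. The proof needs no value functions, telescoping, coupling, conditioning or induction on time, and it covers stochastic experts and arbitrary state spaces. The same inequality gives the exact worst-case loss, which is attained by an optimal expert.

## 1 Introduction

In *apprenticeship learning* [1], an *apprentice* watches an *expert* act in a Markov Decision Process (MDP) and tries to earn as much reward, without being told the reward function. The most direct method is to train a classifier to predict the expert's actions and then follow its predictions. The obstacle to analyzing this method is that the classifier is accurate on the states the expert visits, but is used on the states the apprentice visits.

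Syed & Schapire [2] proved two guarantees for the method. Suppose that the horizon is $H$, rewards lie in $[0,R^{\max}]$, and the classifier has error rate at most $\epsilon$ at each time step. Their Theorems 1 and 2 compare the values of the expert's policy $\pi^E$ and the apprentice's policy $\pi^A$:

$$V(\pi^A)\ \ge\ V(\pi^E)-2\sqrt{\epsilon}\,H^2R^{\max}, \tag{1}$$

$$V(\pi^A)\ \ge\ V(\pi^E)-\left(4\epsilon H^3R^{\max}+\Delta_{\pi^E}\right), \tag{2}$$

where $\Delta_{\pi^E}\ge 0$ is the amount by which the expert falls short of optimal. Their proofs use six lemmas and several auxiliary policies, including a mixture with $2^H$ components.

Our contribution is a proof of a few lines that the loss is at most $\epsilon H^2R^{\max}$, which implies both (1) and (2). This bound is not new [3, 4], and it already has proofs much shorter than those in [2]. The ones we know follow the two policies through time, in order to control what a mistake at one step does to later steps. We remove that part of the argument. We compare the weights that the two policies give to one fixed trajectory, a comparison in which the dynamics play no role, and then integrate.

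## 2 Related Work

Ross & Bagnell [3, Theorem 2.1] proved the linear bound for deterministic experts. They split the state distribution at each time according to whether a mistake has yet occurred, and track the conditional costs and error rates. Rajaraman *et al.* [4, Lemma 4.3] extended the bound to stochastic experts, with error measured in total variation. For a deterministic apprentice this is the classification error, so their result already gives our Theorem 1. Related bounds come from propagating errors through state distributions [5] and from divergences between trajectory distributions [6, 7].

The two simplest earlier proofs known to us are the following. The first uses the performance difference identity of Kakade & Langford [8] (see also [9, Theorem 2.2]), which writes the loss as a sum of expected differences of the apprentice's action values. Written in full, it defines the value functions, derives their Bellman equation from the Markov property, telescopes along the expert's trajectory, and bounds each term according to whether the two actions agree. The second is the standard coupling form of the argument in [3]. It constructs a joint run of the two policies, checks both marginals, shows inductively that the runs coincide until the first mistake, and applies a union bound. Each proof first builds a device that relates the two processes and then finishes with an easy estimate. In our proof, an equally easy estimate is applied directly to the definition of value, so there is no device to build.

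The idea closest to ours is in [2] itself. The proof of Lemma 2 there observes that a deterministic policy gives each trajectory consistent with it at least as much probability as the expert does. That observation is the first case of our Lemma 1. Syed & Schapire use it under the hypothesis that the policies nearly agree in *every* state, and arranging this hypothesis is what costs them a square root. Our proof can be read as their argument with that hypothesis removed, after which their other five lemmas are unnecessary. Two further ideas are borrowed. Separating the policy's factors from the environment's is standard in off-policy evaluation [10]. Bounding a ratio of probabilities pointwise and averaging the defect is known in cryptography as the expectation method of Hoang & Tessaro [11], which refines a technique of Patarin [12]. Our proofs invoke none of the results above.

## 3 Preliminaries

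We work in the setting of [2]. The MDP has horizon $H$, a measurable state space $\mathcal S$ that may be infinite, a finite action space $\mathcal A$, an initial distribution $\alpha$, a transition kernel $\theta$, and rewards $0\le R(s)\le R^{\max}$. All functions are assumed measurable. A policy $\pi$ chooses action $a$ in state $s$ at time $t$ with probability $\pi_t(s,a)$. When $\pi$ is deterministic, we write $\pi_t(s)$ for the chosen action.

A *trajectory* is a sequence $\tau=(s_1,a_1,\dots,s_H,a_H)$, and its reward is $R(\tau)=\sum_t R(s_t)\in[0,HR^{\max}]$. The distribution of $\tau$ under $\pi$ is by definition a product of initial, action and transition probabilities. We group the factors and write it as $p^\pi\,d\mu$, where

$$p^\pi(\tau)=\prod_{t=1}^{H}\pi_t(s_t,a_t),\qquad d\mu(\tau)=\alpha(ds_1)\prod_{t=1}^{H-1}\theta(s_t,a_t,ds_{t+1}),$$

and integration against $\mu$ includes summation over the actions. Thus $0\le p^\pi\le1$, and $\mu$ is a finite measure that does not depend on $\pi$. The *value* of $\pi$ is its expected reward,

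$$V(\pi)=\int R\,p^\pi\,d\mu .$$

The expert's policy $\pi^E$ may be stochastic and nonstationary. We write $D_t^E$ for the distribution of $(s_t,a_t)$ under $\pi^E$, and set $\Delta_{\pi^E}=\sup_\pi V(\pi)-V(\pi^E)$. We abbreviate $p^{\pi^E}$ and $p^{\pi^A}$ to $p^E$ and $p^A$.

## 4 Details of the Reduction

Independent demonstrations by the expert supply independent samples from each $D_t^E$. The apprentice treats states as examples and actions as labels, trains one classifier for each $t$, and uses it as $\pi^A_t$. As in [2], the analysis assumes only that these classifiers are accurate.

**Assumption 1.** *The policy $\pi^A$ is deterministic, and $\epsilon>0$ is such that $\Pr_{(s,a)\sim D_t^E}\left(\pi_t^A(s)\ne a\right)\le\epsilon$ for $t=1,\dots,H$.*

## 5 Guarantee for an Arbitrary Expert

**Theorem 1.** *Under Assumption 1, $V(\pi^A)\ge V(\pi^E)-\epsilon H^2R^{\max}$. In particular, (1) and (2) hold.*

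Let $N(\tau)$ be the number of times $t$ at which $\pi_t^A(s_t)\ne a_t$. By linearity of expectation, Assumption 1 gives $\int N\,p^E\,d\mu\le\epsilon H$. The following lemma connects this integral to the loss in value.

**Lemma 1.** *On every trajectory, $p^E-p^A\le N\,p^E$.*

*Proof.* If $N=0$, every factor of $p^A$ equals $1$, so $p^E-p^A\le0$. If $N\ge1$, then $p^E-p^A\le p^E\le N\,p^E$. $\square$

*Proof of Theorem 1.* By Lemma 1 and $0\le R(\tau)\le HR^{\max}$,

$$V(\pi^E)-V(\pi^A)=\int R\,(p^E-p^A)\,d\mu\ \le\ HR^{\max}\int N\,p^E\,d\mu\ \le\ \epsilon H^2R^{\max}. \tag{3}$$

This gives (2), because $H^2\le4H^3$ and $\Delta_{\pi^E}\ge0$. It gives (1), because $\epsilon$ may be replaced in Assumption 1 by $\min\{1,\epsilon\}\le\sqrt\epsilon$. $\square$

Both theorems of [2] are now proved. The rest of the paper describes what else the argument yields.

The proof used no structure of $\mu$, and it never used the order of the time steps. It therefore applies unchanged when the transitions and both policies depend on the whole history, and when the reward is any function of the trajectory with values in $[0,HR^{\max}]$.

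A small change also covers a randomized apprentice. Let

$$c_t=\max\left\{0,\ 1-\frac{\pi^A_t(s_t,a_t)}{\pi^E_t(s_t,a_t)}\right\}\in[0,1],$$

with $c_t=0$ when the denominator vanishes, and redefine $N=\sum_t c_t$. Then $p^A\ge p^E\prod_t(1-c_t)\ge p^E(1-N)$, which is again Lemma 1. Under the expert, the mean of $c_t$ is the mean of $\sum_a\max\{0,\pi^E_t(s_t,a)-\pi^A_t(s_t,a)\}$, the total variation distance between the two action distributions. If these means average at most $\epsilon$ over $t$, then (3) holds as written. This recovers the total variation bound of [4].

## 6 Exact Guarantee for an Optimal Expert

Comparing (1) with (2) suggests that a good expert allows a better dependence on $\epsilon$. In the worst case this is not so. Ross & Bagnell [3] showed by example that the order $\epsilon H^2$ cannot be improved. The next theorem identifies the largest possible loss exactly, and shows that it occurs with $\Delta_{\pi^E}=0$.

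**Theorem 2.** *Under Assumption 1,*

$$V(\pi^E)-V(\pi^A)\ \le\ R^{\max}\sum_{k=1}^{H-1}\min\{1,k\epsilon\}.$$

*For every $H\ge2$ and $\epsilon>0$, equality holds for some finite MDP, some optimal expert, and some apprentice satisfying Assumption 1.*

For the upper bound we apply the argument of Section 5 to one reward at a time. For equality we arrange that no trajectory contains two mistakes, and that a mistake forfeits all later reward.

*Proof.* Fix $1\le k\le H-1$ and consider the initial segment $(s_1,a_1,\dots,s_k,a_k,s_{k+1})$. Its distribution factors as in Section 3, with $k$ action factors and $k$ transition factors. Lemma 1 holds for segments by the same proof, with $N$ counting mistakes in the first $k$ steps. The mean of this count under the expert is at most $k\epsilon$.

Now repeat (3) with $R(s_{k+1})\in[0,R^{\max}]$ in place of $R(\tau)$. It shows that the expert's expected reward at time $k+1$ exceeds the apprentice's by at most $k\epsilon R^{\max}$. The excess is also at most $R^{\max}$. The expected rewards at time $1$ are equal, so summing over $k$ proves the bound.

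For equality, take states $0,1,\dots,H-1,\bot$ and actions $x,y$. States $0$ and $\bot$ are absorbing. State $0$ has reward $R^{\max}$, and all others have reward zero. From a state $j\ge2$, both actions lead to $j-1$. From state $1$, action $x$ leads to $0$ and action $y$ leads to $\bot$. The initial state is $j\in\{1,\dots,H-1\}$ with probability

$$\min\{1,j\epsilon\}-\min\{1,(j-1)\epsilon\}\ \le\ \epsilon,$$

and is $\bot$ otherwise. The expert plays $x$ in state $1$ and $y$ elsewhere. This is optimal, since no policy reaches $0$ sooner. The apprentice always plays $y$, so it never reaches $0$ and has value zero.

On the expert's trajectory, the two policies disagree at time $t$ exactly when $s_1=t$, so Assumption 1 holds. The expert is in state $0$ at time $k+1$ exactly when $s_1\in\{1,\dots,k\}$, which has probability $\min\{1,k\epsilon\}$. Hence $V(\pi^E)$ equals the stated bound. $\square$
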